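# Sequential Cross-Validation of the Two-Step Conditional Density Estimator

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The two-step conditional density estimator of Hansen (2004) removes an estimate of the conditional mean and then smooths the residuals. Its bandwidths are chosen in the same order, the second-step pair by cross-validation on the residuals. At a fixed point, the first step drops out of the limit distribution. This paper asks whether it also drops out of bandwidth selection.

In general it does not. Suppose that the kernel is Gaussian, the first-step bandwidth is polynomially small, and the conditioning variable is normal, logistic or Student. Then cross-validation selects an exponentially small bandwidth, and the $L^1$ error of the estimator tends to 2, its largest possible value. This includes Hansen's simulation design with all three bandwidths cross-validated. Restricting the search does not help: when the two covariate bandwidths have their recommended orders, the criterion is increasing in the third at every polynomial scale.

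The cause is that the first step almost interpolates isolated observations. Their residuals nearly coincide at zero, and cross-validation mistakes them for an atom. For a bounded design whose density vanishes like the power $a$ of the distance to the boundary, we find exactly when this matters. With independent data, a Lipschitz model and a first-step bandwidth proportional to $n^{-1/5}$, the procedure is consistent if and only if $a\le 8$. For independent data we also show that leave-one-out residuals restore consistency under mild conditions.

Mean correction of conditional density estimates goes back to Hyndman, Bashtannyk and Grunwald (1996). Later uses include Huang and Zhou (2020) and Gao and Hastie (2022). The criterion is due to Fan and Yim (2004) and Hall, Racine and Li (2004). The latter prove its optimality for the one-step estimator, with a weight function that removes sparse regions.

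The closest negative result we know is in Silverman (1986, Section 3.4.3): least-squares cross-validation of an unconditional density degenerates when rounding creates enough tied pairs, of order $n$. Here the data are continuous and the estimator creates the ties. For a normal covariate and the usual first-step bandwidth, our argument uses only about $n^{1/5}$ residuals. Schuster and Gregory (1981) found a different tail failure, in which likelihood cross-validation oversmooths. Leave-one-out residuals are used for error density estimation by Samb (2011).

We treat a scalar conditioning variable, the Gaussian kernel and the untrimmed criterion. Our positive results establish consistency, and we do not prove optimality of the selected bandwidths. The negative results are asymptotic. They rest on small powers of $n$ and do not contradict Hansen's simulations at $n=100$.

Section 2 sets up the procedure. Section 3 treats unbounded designs, Section 4 restricted searches, Section 5 bounded designs, and Section 6 leave-one-out residuals. The Appendix contains the proofs.

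## 2 Framework

We observe real pairs $(Y_i,X_i)$, $i=1,\dots,n$, where $X_i$ has density $p$. Let $m$ be the conditional mean and $e_i=Y_i-m(X_i)$. Let $g(e\mid x)$ be the conditional density of $e_i$, so that $f(y\mid x)=g(y-m(x)\mid x)$. The kernel $K$ is the standard normal density, and $K_h(u)=h^{-1}K(u/h)$.

Let $\hat m$ be the Nadaraya–Watson estimator with bandwidth $b_0$. Given residuals $r_1,\dots,r_n$, the two-step estimator is
$$\hat f(y\mid x)=\sum_j w_j(x)K_{b_1}\big(y-\hat m(x)-r_j\big),\qquad w_j(x)=\frac{K_{b_2}(x-X_j)}{\sum_kK_{b_2}(x-X_k)}.$$
Except in Section 6, $r_i=Y_i-\hat m(X_i)$.

Define the matrix $W$ by $w_{ii}=0$ and $w_{ij}=K_{b_2}(X_i-X_j)/\sum_{k\ne i}K_{b_2}(X_i-X_k)$ for $j\neq i$. Put $\hat g_i(e)=\sum_jw_{ij}K_{b_1}(e-r_j)$. The criterion is
$$\hat I(b_1,b_2)=\hat I_1-2\hat I_2,\qquad \hat I_1=\frac1n\sum_i\int\hat g_i^2,\qquad \hat I_2=\frac1n\sum_i\hat g_i(r_i).$$
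This is the one-step criterion applied to the estimated residuals, as in Section 7 of Hansen (2004). The residuals are computed once.

A cross-validated bandwidth is any measurable $(\hat b_1,\hat b_2)$ at which $\hat I$ is within $1/n$ of its infimum over $(0,\infty)^2$. We measure error by
$$\mathrm{IAE}=\iint|\hat f-f|\,p(x)\,dy\,dx,\qquad \mathrm{ISE}=\iint(\hat f-f)^2p(x)\,dy\,dx .$$

Write "wpa1" for "with probability approaching one". The procedure is *consistent* if $\mathrm{IAE}\to_p0$ at the cross-validated bandwidth. It *collapses* if, for some $c>0$, wpa1 either $\inf\hat I=-\infty$ or $\hat b_1\le\exp(-n^c)$.

When $\hat b_1\le\exp(-n^c)$, all but $o(1)$ of the mass of $\hat f(\cdot\mid x)$ lies on a set of Lebesgue measure at most $2n\hat b_1\log n$. The mass that $f(\cdot\mid x)$ can give to such a set tends to zero. Hence $\mathrm{IAE}\to_p2$, and by the Cauchy–Schwarz inequality the ISE grows faster than every power of $n$.

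## 3 Unbounded Designs

**Assumption 1** *The data are strictly stationary and $E|Y_i|<\infty$. The $X_i$ are strongly mixing with coefficients $\alpha(k)\le e^{-ck}$. The conditional density of $X_k$ given $X_0$ is bounded, uniformly in $k\ge1$.*

**Assumption 2** *The density $p$ is bounded, positive on $R$ and three times continuously differentiable, with $|(\log p)^{(k)}|\le C(1+|\log p|)^C$ for $k=1,2,3$. For some $\theta\in(0,1]$, $P(p(X_i)\le u)=u^{\theta+o(1)}$ as $u\to0$.*

Normal and logistic densities have $\theta=1$, and Student's $t_\nu$ has $\theta=\nu/(\nu+1)$. A stationary Gaussian first-order autoregression with $X_i=Y_{i-1}$ satisfies both assumptions.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\hat m$ be a local polynomial estimator of any degree. Suppose its bandwidth, which may depend on the data, satisfies $b_0\le Cn^{-\gamma}$ wpa1 for some $\gamma\in(0,1)$. Then the procedure collapses.*

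The proof uses nothing about the responses except that $\max|Y_i|\le n^2$. No smoothness of $f(y\mid x)$ prevents the collapse, and neither does a local linear first step.

**Corollary 1** *Let the data be independent, with $X_i\sim N(0,1)$ and*
$$Y_i\mid X_i\sim N\left(\beta_1X_i,\ \frac{1+\beta_2X_i^2}{1+\beta_2}\right),\qquad\beta_1\ne0,\quad\beta_2\ge0 .$$
*Let the Nadaraya–Watson bandwidth $b_0$ be selected by least-squares cross-validation. Then the procedure collapses.*

This covers all six parameter settings in Hansen's Table 2.

## 4 Restricted Search

A degenerate global minimum would matter little if the criterion had a good local minimum. At the recommended rates it has none.

**Theorem 2** *Let the conditions of Theorem 1 hold with $\gamma=1/5$, and let $0<\delta<1/150$.*

*(a) Wpa1, $\partial\hat I/\partial b_1>0$ simultaneously for all*
$$b_1\ge\exp(-n^{\delta/4}),\qquad n^{-1/5+\delta}\le b_2\le n^{-4/25-\delta}.$$

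*(b) If $f(y\mid x)$ is bounded, $b_1=a_1n^{-1/6}$ and $b_2=a_2n^{-1/6}$, then $\mathrm{ISE}\ge n^{-19/30-\delta}$ wpa1.*

The range in (a) eventually contains every $b_2=a_2n^{-1/6}$. A search over any rectangle in this region returns its smallest value of $b_1$. Part (b) shows that the same residuals do harm at fixed bandwidths, since the pointwise theory suggests an ISE of order $n^{-20/30}$.

A heuristic count explains (a). Take a normal design and ignore logarithms. About $1/b_0$ observations are isolated, and they contribute about $-1/(nb_0b_1)$ to $\hat I$. The variance term that normally keeps $b_1$ away from zero is about $1/(nb_2b_1)$. The first term wins when $b_0$ is much smaller than $b_2$, which is the recommended ordering.

## 5 Bounded Designs

**Assumption 3** *The data are independent and identically distributed, $p$ is bounded and $E|X_i|<\infty$. The mean $m$ is Lipschitz, $g(e\mid x)$ is bounded and Lipschitz in $(e,x)$, and $E(e_i^2\mid X_i=x)\le C(1+x^2)$.*

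**Theorem 3** *Let Assumption 3 hold with $p(x)=(1-x^2)^aq(x)$ on $[-1,1]$, where $a\ge0$ and $q$ is continuous and positive. Let $\hat m$ be the Nadaraya–Watson estimator with $b_0=a_0n^{-\gamma}$, $\gamma\in(0,1)$. The procedure is consistent if*
$$a\le\frac{2(1-\gamma)}{\gamma},$$
*and it collapses otherwise.*

For $\gamma=1/5$ the threshold is $a=8$. Thus the procedure is consistent for a $\mathrm{Beta}(9,9)$ design and collapses for a $\mathrm{Beta}(10,10)$ design. In general, collapse occurs when the sparse part of the support, where $nb_0p(x)\le1$, has length of larger order than $\sqrt{b_0}$.

## 6 Leave-One-Out Residuals

Let $S_{ii}$ be the weight of $Y_i$ in the Nadaraya–Watson fit $\hat m(X_i)$. The leave-one-out residual is
$$r_i=Y_i-\hat m_{-i}(X_i)=\frac{Y_i-\hat m(X_i)}{1-S_{ii}},$$
so no refitting is required.

**Theorem 4** *Let Assumption 3 hold, and use leave-one-out residuals in both $\hat f$ and $\hat I$. Let $b_0$ be chosen, in any way, from at most $(\log n)^C$ nonrandom candidates in $[n^{-1+\zeta},n^{-\zeta}]$, where $0<\zeta<1/2$. Then the procedure is consistent. The same holds with the true errors $r_i=e_i$.*

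The model of Corollary 1 satisfies Assumption 3. In that model cross-validation is consistent with the true errors and with leave-one-out residuals, but collapses with ordinary residuals.

## References

[1] Fan, J. and T.H. Yim (2004): "A crossvalidation method for estimating conditional densities," *Biometrika*, 91, 819-834.

[2] Gao, Z. and T. Hastie (2022): "LinCDE: Conditional density estimation via Lindsey's method," *Journal of Machine Learning Research*, 23. arXiv:2107.12713.

[3] Hall, P., J. Racine and Q. Li (2004): "Cross-validation and the estimation of conditional probability densities," *Journal of the American Statistical Association*, 99, 1015-1026.

[4] Hansen, B.E. (2004): "Nonparametric conditional density estimation," working paper, University of Wisconsin.

[5] Huang, X. and H. Zhou (2020): "Conditional density estimation with covariate measurement error," *Electronic Journal of Statistics*, 14. arXiv:2001.02673.

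[6] Hyndman, R.J., D.M. Bashtannyk and G.K. Grunwald (1996): "Estimating and visualizing conditional densities," *Journal of Computational and Graphical Statistics*, 5, 315-336.

[7] Merlevède, F., M. Peligrad and E. Rio (2009): "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*, IMS Collections 5, 273-292.

[8] Samb, R. (2011): "Nonparametric estimation of the density of regression errors," *Comptes Rendus Mathématique*, 349, 1281-1285.

[9] Schuster, E.F. and G.G. Gregory (1981): "On the nonconsistency of maximum likelihood nonparametric density estimators," in *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface*, 295-298.

[10] Silverman, B.W. (1986): *Density Estimation for Statistics and Data Analysis*. London: Chapman and Hall.

## 7 Appendix

The letters $c,C$ denote positive constants, and $L$ denotes a factor $C(\log n)^C$. All three may change from line to line. Inequalities are for large $n$. We write $P(J)=\int_Jp$, and $\|\cdot\|$ is the Euclidean or $L^2$ norm.

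We use Theorem 2 of Merlevède, Peligrad and Rio (2009). If $\xi_i$ is stationary, centered and bounded by one, with $\alpha(k)\le e^{-ck}$, and $v^2=\sum_{k\in\mathbb Z}|\mathrm{Cov}(\xi_0,\xi_k)|$, then
$$P\Big(\Big|\sum_{i=1}^n\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{nv^2+1+x\log^2n}\Big).$$

**Lemma 1** *Under Assumption 1 or 3, wpa1 every interval $J$ satisfies*
$$|\#\{i:X_i\in J\}-nP(J)|\le L\big(1+\sqrt{nP(J)}\big).$$

**Proof.** For the indicator of $J$, the covariance at lag $k\neq0$ is at most $\min(P(J),\alpha(|k|))$ in absolute value. So $v^2\le CP(J)\log n$ when $P(J)\ge1/n$. Apply the inequality to the intervals whose endpoints are quantiles of order $k/n$, and bracket the other intervals by these. ■

We next write the criterion in Fourier form. Put $b=b_2$, $\kappa=e^{-b_1^2t^2/2}$ and $z_j=e^{\mathrm itr_j}$. Then
$$n\hat I=\frac1{2\pi}\int\big(\kappa^2\|Wz\|^2-2\kappa\,\mathrm{Re}\langle z,Wz\rangle\big)dt .$$
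Let $\psi_j(s)=K_{b/\sqrt2}(X_j-s)$, so that $\int\psi_i\psi_j=K_b(X_i-X_j)$. Define
$$N=\sum_j\psi_j,\qquad A=\sum_jz_j\psi_j,\qquad D_i=\int\psi_iN,\qquad u_i=\frac1{D_i}\int\psi_iA,$$
$$F=\mathrm{Re}\sum_i\bar z_iu_i,\qquad G=\sum_i|u_i|^2,\qquad H=\sum_i\frac{K_b(0)}{D_i}.$$
The number $u_i$ is the average $(Wz)_i$ with observation $i$ restored, so $|u_i-(Wz)_i|\le2K_b(0)/D_i$. Using $\kappa^2\le\kappa$ for the first line and differentiating for the second,
$$n\hat I\le\frac1{2\pi}\int\kappa\,(G-2F+CH)\,dt,\tag{1}$$
$$n\frac{\partial\hat I}{\partial b_1}\ge\frac{b_1}\pi\int t^2\kappa\,(F-\kappa G-CH)\,dt.\tag{2}$$
Let $\Gamma$ be the number of indices $i$ such that $|N(s)/D_i-1|>1/4$ for some $s$ within $b\log n$ of $X_i$.

**Lemma 2** *For any residuals and any $b_1$,*
$$n\hat I\le-\frac1{8\pi}\iint\kappa\,\frac{|A|^2}N\,ds\,dt+\frac{C(\Gamma+H+1)}{b_1}.$$

**Proof.** Let $Q_{ij}=K_{b_1}(r_i-r_j)\in[0,1/b_1]$ and
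$$Q(s)=\sum_{i,j}\psi_i\psi_jQ_{ij}=\frac1{2\pi}\int\kappa|A|^2dt\le N^2/b_1 .$$
Let $\chi_i(s)$ indicate that $|N(s)/D_i-1|>1/4$. The function $q_i=\psi_iN/D_i$ is a probability density, and $q_i\le\sqrt2\,n\psi_i$. Gaussian tails therefore give $\sum_i\int(\psi_i+q_i)\chi_i\le2\Gamma+1$.

By Jensen's inequality $|u_i|^2\le\int q_i|A|^2/N^2$, so
$$\frac1{2\pi}\int\kappa G\,dt\le\sum_i\int q_i\frac Q{N^2}\le\frac54\int\frac QN+\frac{2\Gamma+1}{b_1}.$$
Since $Q_{ij}\ge0$,
$$\frac1{2\pi}\int\kappa F\,dt=\int\sum_{i,j}\frac{\psi_i\psi_jQ_{ij}}{D_i}\ge\frac34\int\frac1N\sum_{i,j}(1-\chi_i)\psi_i\psi_jQ_{ij}\ge\frac34\int\frac QN-\frac{2\Gamma+1}{b_1}.$$
Insert both bounds in (1). ■

Fix $0<\varepsilon<\gamma/5$ and set
$$\rho=n^{-\gamma+\varepsilon},\qquad\ell=n^{-1+\gamma-2\varepsilon},\qquad b_*=\exp(-n^\varepsilon).$$
Note that $n\rho\ell=n^{-\varepsilon}$. Call $X_i$ *isolated* if no other design point lies within $\rho$ of it.

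**Lemma 3** *Suppose $b_0\le Cn^{-\gamma}$ and $\max|Y_i|\le n^2$. Let $U\subset R$ satisfy $\int_UN\ge T/2$, where $T\to\infty$. Suppose only $o(T)$ non-isolated points lie within $b\log n$ of $U$. Then*
$$\int_U\frac{|A|^2}N\ge\frac T8\qquad\text{for }|t|\le1/b_* .\tag{3}$$
*If also $\Gamma+H=o(T)$, then $\inf\hat I=-\infty$ or $\hat b_1\le nb_*$.*

**Proof.** Compare the local least-squares fit at $X_i$ with the constant $Y_i$. This gives
$$r_i^2\le\sum_{j\ne i}e^{-(X_j-X_i)^2/2b_0^2}(Y_j-Y_i)^2 .$$
For isolated $X_i$ the right side is at most $4n^5\exp(-cn^{2\varepsilon})$. Hence $|r_i|\le b_*/2$, and $\mathrm{Re}\,z_i\ge7/8$ for $|t|\le1/b_*$. The non-isolated points contribute $o(T)$ to $\int_UN$. Thus $\mathrm{Re}\int_UA\ge\frac12\int_UN$, and Cauchy–Schwarz gives (3).

If $\Gamma+H=o(T)$, Lemma 2 gives $\hat I(b_*,b)\le-cT/(nb_*)$. On the other hand $\hat I\ge-2\hat I_2\ge-1/b_1$ at every bandwidth. The last claim follows. ■

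The bound $\max|Y_i|\le n^2$ holds wpa1 by Markov's inequality.

Now impose Assumptions 1 and 2, and let $b$ range over $\mathcal B=[n^{-\gamma+4\varepsilon},n^{-\varepsilon}]$. Define
$$\mu=1+nb\,(p*K_b),\qquad\omega=\frac b\mu,\qquad\tilde N(s)=\sum_jK_b(X_j-s),\qquad\Pi=\sum_i\frac1{\mu(X_i)}.$$
Assumption 2 gives $|p^{(k)}|\le L(p+n^{-2})$ for $k\le3$. Consequently $\log(p+n^{-2})$ and $\log\mu$ are $L$-Lipschitz, and
$$|\omega^{(k)}|\le L\omega\quad(k\le3),\qquad|p*K_h-p|\le Lb^2(p+n^{-2})\quad(h\le b).\tag{4}$$
In particular $\mu\asymp1+nbp$.

The interval between $s$ and $s+bv$ has expected count at most $C|v|e^{|v|}\mu(s)$. Integrate Lemma 1 by parts against $e^{-v^2/2}$, $e^{-v^2}$ and $ve^{-v^2}$. Wpa1, for all $s$ and all $b\in\mathcal B$,
$$b\tilde N=\mu+O(L\sqrt\mu),\quad bN=\mu+O(L\sqrt\mu+Lb^2\mu),\quad\Big|\sum_j(X_j-s)\psi_j\Big|\le L(\sqrt\mu+b\mu).\tag{5}$$
Hence $N\le C\tilde N\le L/\omega$. Since $bD_i=b\tilde N(X_i)\ge K(0)$, we also have
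$$1/D_i=\omega(X_i)(1+\xi_i),\qquad|\xi_i|\le L\mu(X_i)^{-1/2}.\tag{6}$$

**Lemma 4** *Let $U=\{x:\ell n^{-\varepsilon}<p(x)\le\ell\}$ and $T=nP(U)$. Then $T\ge n^{\gamma-3\varepsilon}$. Wpa1, uniformly in $b\in\mathcal B$, the set $U$ satisfies the conditions of Lemma 3, both $N$ and $1/\omega$ equal $(1+o(1))np$ on $U$, and*
$$\Gamma+H\le L\Pi\le Tn^{-c}.$$

**Proof.** By Assumption 2, $T=n\ell^{\theta+o(1)}\ge n^{\gamma-3\varepsilon}$. On $U$ we have $nbp\ge n^\varepsilon$. So (4) and (5) give the claims about $N$ and $\omega$, and $\int_UN\ge T/2$.

The set $U'=\{\ell n^{-\varepsilon}/2<p\le2\ell\}$ contains every point within $2b\log n$ of $U$, and $nP(U')=Tn^{o(1)}$. A non-isolated point within $b\log n$ of $U$ belongs to a pair $i<j$ with $X_i\in U'$ and $|X_j-X_i|\le\rho$. If $j-i\le\log^2n$, this event has probability at most $C\rho P(U')$.

For longer lags, divide the line into cells of length $\rho$. At most $n^2$ cells meet $U'$, since each has probability at least $n^{-2}$. Applying the mixing bound to each cell gives probability at most $C\rho\ell P(U')+n^2e^{-c\log^2n}$. The expected number of pairs is therefore at most $Tn^{-\varepsilon+o(1)}$, and the number is $o(T)$ wpa1.

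By (5), every index counted by $\Gamma$ has $\mu(X_i)\le L$. With (6) this gives $\Gamma+H\le L\Pi$. Finally,
$$E\min\Big(1,\frac u{p(X_i)}\Big)=\int_0^1P\big(p(X_i)<u/v\big)dv\le u^{\theta+o(1)} .$$
On $\mathcal B$ we have $1/(nb)\le\ell n^{-2\varepsilon}$. Taking $u=\ell n^{-2\varepsilon}$ gives $E\sup_{\mathcal B}\Pi\le Tn^{-2\varepsilon\theta+o(1)}$. ■

**Proof of Theorem 1.** Take any $b\in\mathcal B$ and combine Lemmas 3 and 4. ■

**Proof of Corollary 1.** It suffices to bound the first-step bandwidth. The function $x'\mapsto e^{-(x'-x)^2/2b^2}$ is a mixture of indicators of intervals. Hence its sample averages, with and without the factor $Y_j$, are within $O_p(n^{-1/2})$ of their means, uniformly in $(x,b)$. The ratio of these means is $\beta_1x/(1+b^2)$. The denominator is at least $cn^{-1/5}$ when $b\ge n^{-1/10}$ and $x^2\le(\log n)/5$. Since $\max|Y_j|=O_p(\log n)$, in this range
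$$\hat m_{-i}(X_i)=\beta_1X_i/(1+b^2)+O_p(n^{-3/10}\log n).$$
The other observations form a fraction $O_p(n^{-1/10})$ of the sample, and their squared prediction errors are $O_p(\log^2n)$. Uniformly in $b\ge n^{-1/10}$, the first-step criterion therefore equals
$$Ee_i^2+\beta_1^2\frac{b^4}{(1+b^2)^2}+O_p(n^{-1/10}\log^2n).$$
Comparison with $b=n^{-1/10}$ gives $\hat b_0\le n^{-1/50}$ wpa1. Apply Theorem 1. ■

The derivative needs a finer bound than Lemma 2, because the kernel with Fourier transform $t^2\kappa$ changes sign.

**Lemma 5** *Let $\mathcal E=\int\omega|A|^2$. On the event (5), for all $t$ and all $b\in\mathcal B$,*
$$\max(\mathcal E-F,\ G-\mathcal E)\le Lb^2n^{1/4}\mathcal E^{3/4}+L\sqrt{\mathcal E(\Pi+nb^6)}.$$

**Proof.** Since $|A|\le N\le L/\omega$, we have $\mathcal E\le Ln$. With $v=|X_j-s|/b$, we repeatedly use $e^{-v}\le\omega(X_j)/\omega(s)\le e^v$ and $v^ke^{Cv}\psi_j(s)\le CK_b(X_j-s)$ for $k\le4$.

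First, $F=\mathrm{Re}\int\bar A\sum_jz_j\psi_j/D_j$. Put $\sigma=b^2/2$. Then $(X_j-s)\psi_j=\sigma\psi_j'$ and $(X_j-s)^2\psi_j=\sigma^2\psi_j''+\sigma\psi_j$. By (6) and a Taylor expansion of $\omega$ about $s$,
$$\sum_j\frac{z_j\psi_j}{D_j}=\omega A+\sigma\omega'A'+\frac{\omega''}2(\sigma^2A''+\sigma A)+R_1+R_2 ,$$
where $R_1=\sum_jz_j\psi_j\omega(X_j)\xi_j$ and $|R_2|\le Lb^3\omega\tilde N$. Cauchy–Schwarz gives $|R_1|^2\le L\omega\sum_jK_b(X_j-s)\xi_j^2$. Hence
$$\int\frac{|R_1|^2+|R_2|^2}\omega\le L(\Pi+nb^6),$$
and the remainders contribute at most $L\sqrt{\mathcal E(\Pi+nb^6)}$ to $F$.

Integration by parts gives $\sigma\,\mathrm{Re}\int\omega'\bar AA'=-\frac\sigma2\int\omega''|A|^2$, which cancels the term in $\omega''\sigma A$. The term in $A''$ is at most $Lb^2\mathcal E^{1/2}(\int\omega|b^2A''|^2)^{1/2}$.

On an interval of length $\eta b$ with $\eta\le1$, the weight $\omega$ varies by a bounded factor. Apply the interpolation inequality between derivatives of orders 0, 2 and 4 on each interval of a partition, and sum:
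$$\int\omega|b^2A''|^2\le C\eta^{-4}\mathcal E+C\eta^4\int\omega|b^4A^{(4)}|^2\le C\eta^{-4}\mathcal E+L\eta^4n .$$
The last step uses $|b^4A^{(4)}|\le C\tilde N$. With $\eta^8=\mathcal E/(Ln)$ the bound becomes $L\sqrt{n\mathcal E}$. This proves the claim for $F$.

Second, Cauchy–Schwarz gives $G\le\int|A|^2\sum_j\psi_j/D_j^2$. Expanding $\omega^2$ about $s$ and using (5) and (6),
$$\sum_j\frac{\psi_j}{D_j^2}\le\omega^2N+2\omega\omega'\sum_j(X_j-s)\psi_j+L\omega(b^2+\mu^{-1/2})\le\omega\big(1+Lb^2+L\mu^{-1/2}\big).$$
Also $\int\omega|A|^2\mu^{-1/2}\le L(\mathcal E\int N/\mu)^{1/2}\le L\sqrt{\mathcal E\Pi}$. Since $\mathcal E\le Ln^{1/4}\mathcal E^{3/4}$, the claim for $G$ follows. ■

**Proof of Theorem 2.** Take $\varepsilon=\delta/4$, and put $\lambda=1-\kappa$. Lemma 5, Young's inequality and $\mathcal E\le Ln$ give
$$F-\kappa G-CH\ge\frac\lambda2\mathcal E-\frac{L(\Pi+nb^6)}\lambda-Ln\min\Big(b^2,\frac{b^8}{\lambda^3}\Big).$$
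Substitute $v=b_1t$ in (2), and note that $\lambda\asymp\min(v^2,1)$. Then
$$\int\frac{v^2\kappa}\lambda\,dv\le C,\qquad\int v^2\kappa\min\Big(b^2,\frac{b^8}{\lambda^3}\Big)dv\le Cb^5,$$
the second by splitting at $|v|=b$. If $b_1\ge b_*$, then (3) and Lemma 4 give $\mathcal E\ge T/16$ for $|v|\le1$. Therefore
$$nb_1^2\,\frac{\partial\hat I}{\partial b_1}\ge cT-L\Pi-Lnb^5 .$$
Here $L\Pi=o(T)$, $T\ge n^{1/5-3\delta/4}$ and $nb^5\le n^{1/5-5\delta}$. This proves (a).

For (b), apply (3) and Lemma 4 with $b=\sqrt2\,b_2$, so that $A/N=\sum_jw_jz_j$. Since $p\ge N/(2n)$ on $U$,
$$\int_U\int\hat f^2\,p\,dy\,dx=\frac1{2\pi}\int\kappa^2\int_U\frac{|A|^2}{N^2}\,p\,dx\,dt\ge\frac{cT}{nb_1}.$$
The same integral of $f^2$ is at most $CT/n$. Hence $\mathrm{ISE}\ge cT/(nb_1)\ge n^{-19/30-\delta}$. ■

We turn to consistency. Let $b_0\in[n^{-1+\zeta},n^{-\zeta}]$ be nonrandom. For ordinary residuals, let $Z$ be the set of indices with no other design point within $\rho_0=b_0\sqrt{\zeta(\log n)/16}$. For leave-one-out residuals or true errors, let $Z$ be empty. Define
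$$V(b_2)=\sum_{i,j}w_{ij}^2\in[1,n],\qquad\tau(b_2)=\sum_{i,j\in Z}w_{ij},\qquad\Lambda=\frac V{nb_1}.$$

**Lemma 6** *Under Assumption 3, if $\sup_{b_2}\tau/V\to_p0$, then the procedure is consistent.*

**Proof.** Write $g_i=g(\cdot\mid X_i)$, and set
$$J=\frac1n\sum_i\int\hat g_ig_i,\qquad R=\frac1n\sum_i\|g_i\|^2,\qquad\mathrm{ASE}=\frac1n\sum_i\|\hat g_i-g_i\|^2=\hat I_1-2J+R .$$

*Step 1: the design.* The following hold wpa1. Lemma 1 applies, $\max|X_i|\le n^2$, and half of the points lie in a fixed compact interval. For each $i$, the distances $|X_j-X_i|$, $j\le n$, are $n^{-4}$-separated. For any fixed $\eta>0$, at most $n^{1-\eta/2}$ points have $|X_i|>n^\eta$. We condition on such a design.

Every point between $X_i$ and $X_j$ receives more weight in row $i$ than $X_j$ does. So $w_{ij}$ is at most the reciprocal of the difference of their ranks, and the column sums of $W$ are at most $L$.

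By the pigeonhole principle, at least $n/4$ points have a neighbor within $C/n$. For each of these, half of the weight lies within distance $(b_2+C/n)\log n$, on at most $L(1+nb_2)$ points. Thus
$$V(b_2)\ge\frac n{L(1+nb_2)}.\tag{7}$$

Call $i$ *typical* if $|X_i|\le n^{\zeta/8}$ and at least $n^{\zeta/2}$ other points lie within $n^{-1+\zeta}$ of $X_i$. Counting cells of that length shows that at most $2n^{1-\zeta/16}$ indices are atypical. No typical index is in $Z$. At a typical point, kernel weights with any bandwidth $h\ge n^{-1+\zeta}$ are at most $Cn^{-\zeta/2}$. Their mean squared distance from the point is at most $2h^2\log^2n$.

Let $S$ be the first-step weight matrix, which has zero diagonal for leave-one-out residuals. Then
$$\Delta_i=e_i-r_i=\sum_jS_{ij}\big(m(X_j)-m(X_i)\big)+\sum_jS_{ij}e_j .$$
For true errors take $S=0$. For typical $i$ we obtain $E\Delta_i^2\le n^{-c}$, and this remains true if terms are deleted from the second sum. Hence $En^{-1}\sum_i\min(1,\Delta_i^2)\le n^{-c}$.

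*Step 2: moments.* Let $h\le2n^{\zeta/8}$, $k_{ij}=K_h(r_i-r_j)$ and $\pi_{ij}=EK_h(e_i-e_j)\le C$, for $i\ne j$. The coefficient of $e_i$ in $r_i-r_j$ is $1-S_{ii}+S_{ji}$, which is at least $n^{-\zeta/32}/2$ if $i\notin Z$. So unless both indices are in $Z$,
$$r_i-r_j\ \text{ has a density bounded by }Cn^{\zeta/32}.\tag{8}$$

For distinct typical $i,j,k,l$ we claim
$$Ek_{ij}=\pi_{ij}+O(n^{-c}),\quad Ek_{ij}k_{kl}=\pi_{ij}\pi_{kl}+O(n^{-c}),\quad Ek_{ij}k_{il}\le C,\quad Ek_{ij}^2\le C/h.\tag{9}$$
For the second claim, condition on all errors except $e_i$ and $e_k$. Then
$$\begin{pmatrix}r_i-r_j\\ r_k-r_l\end{pmatrix}=M\begin{pmatrix}e_i\\ e_k\end{pmatrix}-\begin{pmatrix}e_j+\nu\\ e_l+\nu'\end{pmatrix}.$$
Here $M$ is within $Cn^{-\zeta/2}$ of the identity, and $\nu,\nu'$ are functions of the other errors with $E(\nu^2+\nu'^2)\le n^{-c}$. Since $g$ is bounded and Lipschitz, the conditional density at $(u,u')$ differs from $g_i(u+e_j)g_k(u'+e_l)$ by at most
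$$Cn^{-\zeta/2}\big(1+|u|+|u'|+|e_j|+|e_l|\big)+C\big(|\nu|+|\nu'|\big).$$
Integrate against $K_h(u)K_h(u')$ and take expectations. The first claim is the one-dimensional version of this argument. The third and fourth follow from boundedness of the conditional density, leaving $(e_j,e_l)$ and $e_j$ free respectively.

*Step 3: a uniform expansion.* First let $n^{-4}\le b_1\le n^{\zeta/8}$, and let $(B,h)$ be $(W,b_1)$ or $(W^\top W,\sqrt2b_1)$. The entries of $B$ sum to $n$, its row and column sums are at most $L$, and $\sum B_{ij}^2\le LV$. Let $\sum'$ run over $i\ne j$ not both in $Z$. With probability $1-O(n^{-c})$,
$$\frac1n{\sum}'B_{ij}k_{ij}=\frac1n\sum_{i\ne j}B_{ij}\pi_{ij}+O\big(n^{-c}(1+\Lambda)\big).\tag{10}$$
Indeed, pairs with an atypical index have total weight at most $Ln^{1-\zeta/16}$, so by (8) they contribute at most $Ln^{-\zeta/32}$ in expectation. By (9), the remaining sum has the stated mean up to $O(n^{-c})$, and variance at most $Cn^{-c}+L(1+\Lambda)/n$.

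Next, $J=n^{-1}\sum w_{ij}(K_{b_1}*g_i)(r_j)$, and the functions $K_{b_1}*g_i$ are uniformly bounded and Lipschitz. Replacing $r_j$ by $e_j$ costs $O(n^{-c})$ in expectation, and leaves a sum with variance at most $L/n$. So with the same probability, and $h=b_1$,
$$J=\frac1n\sum_{i\neq j} w_{ij}\pi_{ij}+O(n^{-c}).\tag{11}$$

To make (10) and (11) uniform, take a grid of mesh $n^{-\eta}$ in $(\log b_1,\log b_2)$, with $b_2\in[n^{-5},n^5]$. For small $\eta$ a union bound covers the grid. Direct differentiation gives $|\partial w_{ij}/\partial\log b_2|\le2w_{ij}\log(n/w_{ij})$. Within a grid cell, $w_{ij}$ therefore changes by at most $Ln^{-\eta}w_{ij}+n^{-10}$. By Step 1 the same bound holds as $b_2$ moves beyond either end of the grid.

Since $hK_h(u)$ is nonnegative and increasing in $h$, the left side of (10) is bracketed by its values at grid points, up to factors $1\pm Ln^{-\eta}$ and an error $O(n^{-7}\Lambda)$. Within a cell, $\Lambda$ changes by a bounded factor. The centering terms and $J$ change by $O(Ln^{-\eta})$, because $\int|K_h-K_{h'}|\le C|\log(h/h')|$. This gives uniformity, with a smaller $c$.

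Pairs inside $Z$ contribute between $0$ and $\tau/(nb_1)$ to $\hat I_2$. Hence
$$|\hat I_2-J|\le n^{-c}(1+\Lambda)+\Lambda\tau/V.\tag{12}$$
This bound extends to all $b_1$. For $b_1>n^{\zeta/8}$, both $\hat I_2$ and $J$ are at most $1/b_1$. For $b_1<n^{-4}$, we have $\Lambda\ge n^3$ and $J\le C$. Moreover, by (8), with probability $1-O(n^{-c})$ every pair not inside $Z$ has $|r_i-r_j|\ge n^{-3}$, and these pairs then contribute $o(1)$.

We also claim that at all bandwidths
$$\Lambda\le C\,\mathrm{ASE}+n^{-c}.\tag{13}$$
For $b_1<n^{-4}$ this follows from $\mathrm{ASE}\ge\hat I_1/2-R$ and $\hat I_1\ge c\Lambda$.

By the variance bound in Assumption 3, half of the $\|g_i\|$ are bounded away from zero. Since $\|\hat g_i\|^2\le1/b_1$, there is a constant $C_0$ such that $\mathrm{ASE}\ge c$ whenever $b_1>C_0$. As $\Lambda\le1/b_1$, (13) holds there too.

For the remaining $b_1$, discard the nonnegative off-diagonal terms inside $Z$ from $\hat I_1$, and apply (10) and (11):
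$$\mathrm{ASE}\ge\frac1n\sum_i\Big\|\sum_jw_{ij}K_{b_1}*g_j-g_i\Big\|^2+\frac1n\sum_{i,j}w_{ij}^2v_j-n^{-c}(1+\Lambda),$$
where $v_j=\|K_{b_1}\|^2-\|K_{b_1}*g_j\|^2$. If $\varphi_j$ is the characteristic function of $g_j$, then $v_j=(2\pi)^{-1}\int\kappa^2(1-|\varphi_j|^2)$. By Plancherel's theorem the set $\{|\varphi_j|^2>1/2\}$ has bounded measure. So $v_j\ge c/b_1$ for $b_1\le C_0$, and (13) follows.

Since $\hat I+R=\mathrm{ASE}-2(\hat I_2-J)$, (12) and (13) give, uniformly on $(0,\infty)^2$,
$$\hat I+R=(1+o_p(1))\,\mathrm{ASE}+O(n^{-c}).\tag{14}$$

*Step 4: the selected bandwidths.* Take $b_1=b_2=n^{-\eta}$, and split $\hat g_i-g_i$ into three parts: the effect of replacing $e_j$ by $r_j$, the centered sum in the true errors, and the bias. Their expected contributions to ASE are at most
$$Lb_1^{-3}\,E\,\frac1n\sum_j\min(1,\Delta_j^2)\le Ln^{3\eta-c},\qquad C\Lambda\le Cn^{\eta-c},\qquad Ln^{-\eta}+Cn^{-c}.$$
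The last bound uses Step 1 and the fact that the squared $L^2$ distance between two densities is at most twice their uniform distance. Here $c$ does not depend on $\eta$. For small $\eta$ we therefore have $\mathrm{ASE}\le n^{-c'}$ with probability $1-O(n^{-c'})$.

By (13) and (14), the cross-validated bandwidth has $\mathrm{ASE}\le n^{-c}$ and $\Lambda\le n^{-c}$ wpa1. In particular $\hat b_1\le C_0$, so $V\le n^{1-c}$. Then (7) gives $\hat b_2\ge n^{-1+\zeta'}$ for some $\zeta'\in(0,1)$.

*Step 5: the integrated error.* Retain the indices that are typical with $\zeta'$ in place of $\zeta$, have both adjacent spacings at most $n^{-1+\zeta'/2}$, and satisfy $\|\hat g_i-g_i\|\le n^{-c}$. For small $c$, at most $n^{1-c}$ indices are lost. By Lemma 1, the set of $x$ whose nearest design point is $X_i$ has probability at most $L/n$. So the nearest index $i$ is retained for all $x$ outside a set of probability $o(1)$.

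For such $x$ we have $|x-X_i|\le\hat b_2n^{-\zeta'/2}$. For points within $\hat b_2\log n$ of $X_i$, the kernel values at $x$ and at $X_i$ have ratio $1+o(1)$. More distant points, and observation $i$ itself, have negligible weight. Thus $\sum_j|w_j(x)-w_{ij}|\to0$ uniformly, and $\sum_jw_j(x)K_{\hat b_1}(\cdot-r_j)$ is within $o(1)$ of $\hat g_i$ in $L^1$.

Also $\|\hat g_i-g(\cdot\mid x)\|\le n^{-c}$. Since both functions are densities,
$$\int|\hat g_i-g(\cdot\mid x)|\le Cn^{-c}\sqrt{\log n}+2\int_{|e|>\log n}g(e\mid x)\,de .$$

Finally, let $x$ be drawn independently from $p$. Then $\hat m(x)$ is a leave-one-out fit in a sample of size $n+1$. By exchangeability and Step 1, $|\hat m(x)-m(x)|\le n^{-c}$ with probability $1-O(n^{-c})$. Continuity of translation in $L^1$ and dominated convergence give $\mathrm{IAE}\to_p0$. ■

**Proof of Theorem 3.** First suppose $a>2(1-\gamma)/\gamma$. Put
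$$y=\ell^{1/a},\qquad U=[1-2y,1-y],\qquad b=yn^{-\varepsilon},\qquad T=nP(U)\asymp ny^{a+1}=yn^{\gamma-2\varepsilon}.$$
Choose $\varepsilon$ so small that $y^2n^\gamma\ge n^{4\varepsilon}$. Then $1/b\le CTn^{-\varepsilon}$ and $\rho=o(y)$.

Consider points $s$ at distance at least $b\log^2n$ from $\pm1$, with $nbp(s)$ above a large power of $\log n$. As in (5), Lemma 1 shows that $N(s)$ and $\tilde N(s)$ equal $(1+o(1))np(s)$ uniformly over these points. They include $U$, so $\int_UN\ge T/2$. Counting the design points in the remaining boundary strips gives
$$\Gamma\le L(nb^{a+1}+1/b)=o(T).$$
Each cell of length $b$ contributes at most $e^{1/2}$ to $H$, so $H\le C/b=o(T)$. The expected number of non-isolated points within $b\log n$ of $U$ is at most $CTn\rho\ell=CTn^{-\varepsilon}$. Lemma 3 gives collapse.

Now suppose $a\le2(1-\gamma)/\gamma$. Take $\zeta<\min(\gamma,1-\gamma)$ and put $\beta=n^{-1/(a+2)}$. Since $P(|X_i-x|\le\rho_0)\ge c\rho_0p(x)$, for $a>0$
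$$E|Z|\le n\int p\,e^{-cn\rho_0p}\le Cn(n\rho_0)^{-(a+1)/a}=o(1/\beta).$$
The last step uses $(1-\gamma)(a+2)\ge a$ and, in the case of equality, the factor $\sqrt{\log n}$ in $\rho_0$. For $a=0$ we have $E|Z|\to0$. In both cases $\beta|Z|\to_p0$.

Let $\bar b=\min(b_2,1)$. If $b_2\ge n^{-2/3}$, Lemma 1 gives $\sum_jw_{ij}^2\ge c/(n\bar b)$ whenever $|X_i|\le1/2$. Hence $V\ge c/\bar b$. Together with (7), this gives $V\ge c/\beta$ for all $b_2\le\beta$. In that range $\tau/V\le C\beta|Z|$.

If $b_2>\beta$, every design point has at least $cn\bar b^{a+1}$ others within distance $b_2$. So $\tau\le C|Z|^2/(n\bar b^{a+1})$, and
$$\frac\tau V\le\frac{C|Z|^2}{n\beta^a}=C(\beta|Z|)^2 .$$
Thus $\sup\tau/V\to_p0$, and Lemma 6 applies. ■

**Proof of Theorem 4.** Here $\tau=0$, so Lemma 6 applies to each candidate $b_0$. The design events in its proof do not depend on the candidate, and all other exceptional events have probability $O(n^{-c})$. A union bound over the candidates completes the proof. ■
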